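# Default Priors for Discrete DAG Models under Local Independence Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study priors for discrete DAG models that satisfy local, but not necessarily global, parameter independence. The two properties together force a Dirichlet prior. Rusakov and Geiger investigated global independence alone and asked which priors arise from local independence alone. We answer this question for default priors, in which the law of a row of a conditional probability table is symmetric and depends only on the number of states.

We prove that such a prescription is consistent across all network structures if and only if the rows are normalized independent semistable variables. These are stable variables as soon as binary and ternary nodes are both allowed. No density or moment is assumed. Exactly one Dirichlet law qualifies, namely the Jeffreys prior for binary variables. If the Dirichlet hyperparameter may depend on the number of parents, it must either decay asymptotically at the BDeu rate or, for binary variables, converge to 1/2.

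## 1 Introduction

Bayesian learning of a Directed Acyclic Graph (DAG) requires a prior for every conditional probability table of every candidate structure. In practice these priors come from a default rule. The K2 rule makes every row uniform [6], and the Jeffreys rule makes every row Dirichlet with hyperparameters 1/2. The BDeu rule divides a fixed sample size among the cells of the table [3, 9]. Its hyperparameters therefore vanish exponentially with the number of parents, which has known undesirable effects on structure learning [18].

The argument for BDeu is axiomatic. Complete DAGs parameterize the same set of distributions, so their priors should come from one prior on that set. If parameters are also independent between nodes (global independence) and between the rows of each table (local independence), that prior must be Dirichlet [8, 9]. Massam and Wesołowski [12] give a proof without densities and treat restricted families of DAGs, again using both kinds of independence.

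Rusakov and Geiger [15] dropped local independence. They found priors that multiply a Dirichlet density by an arbitrary function of the highest-order interactions. They left open what happens when global independence is dropped instead. In that case the joint density need not factorize in any ordering, so the functional equations of [8, 15] and the moment identities of [12] are unavailable.

We solve this problem for default rules. Local independence turns out to characterize a different family, the normalized stable laws and their log-periodic variants. One consequence is that a single prior on the joint distribution of any number of binary variables gives every table of every DAG independent Jeffreys rows. The same is impossible for K2 and for every other symmetric Dirichlet law. For variables with three or more states, the BDeu rate of decay is forced on symmetric Dirichlet rows even without global independence.

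The solutions themselves are classical. Normalized stable weights are due to Kingman [10], and their connection with arcsine laws is developed in [11, 13]. General normalized independent weights are treated in [14]. Our contribution is the converse. Its main ingredient is a de Finetti type theorem for random fields that are invariant under the symmetries of an infinite cube. Aldous [1] asked for a representation of such fields, and Austin [2] showed that none of the classical kind exists in general. We show that local independence restores one.

## 2 DAG Models

Let $X_1,\dots,X_n$ be discrete variables, where $X_i$ has states $0,\dots,r_i-1$ and $r_i\ge2$. Let $\theta=(\theta_x)$ be their joint probability table, with all entries positive. A *prior* is any Borel probability measure on the set of such tables.

For $A\subseteq\{1,\dots,n\}\setminus\{i\}$ and a configuration $x_A$, the conditional distribution $\theta_{X_i|x_A}$ is called a *row*. It is a point of the open simplex $\Delta_{r_i}$. The parameters of a node $X_i$ with parents $A$ are these rows, as $x_A$ varies. Every pair $(i,A)$ occurs in some complete DAG.

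### 2.1 Default Priors for DAG Models

**Assumption 1 (Likelihood equivalence)** The parameter priors of all complete DAGs are induced by one prior on $\theta$.

**Assumption 2 (Local independence [17])** For every $i$ and $A$, the rows $\theta_{X_i|x_A}$ are mutually independent.

Global independence is the further requirement that, in each complete DAG, the tables of different nodes be mutually independent. We quote the classical result for comparison only.

**Theorem 1 ([8, 9])** *For $n\ge2$, a prior with a positive density that satisfies Assumptions 1 and 2 and global independence is Dirichlet.*

Let $R$ be a nonempty set of integers $r\ge2$, the permitted numbers of states. A *default rule* assigns to each $r\in R$ a law $\rho_r$ on $\Delta_r$ that is *symmetric*, that is, invariant under permutations of the states.

**Assumption 3 (Default rows)** Every row of a variable with $r$ states has law $\rho_r$.

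**Definition** A default rule is *coherent* if every finite list of variables with numbers of states in $R$ admits a prior satisfying Assumptions 1–3.

The priors for different lists need not be related. When $R=\{r\}$ we simply call $\rho_r$ coherent. We also consider rules that depend on the number of parents.

**Definition** A sequence $\rho^{(0)},\rho^{(1)},\dots$ of symmetric laws on $\Delta_r$ is *coherent* if, for every $n$, some prior for $n$ variables with $r$ states satisfies Assumptions 1 and 2 and gives every row with $k$ parents the law $\rho^{(k)}$.

The *log-odds law* of $\rho$ is the law of $\log(p_0/p_1)$ for $p\sim\rho$. A real variable $\xi$ has an *exponential moment* if $Ee^{\varepsilon|\xi|}<\infty$ for some $\varepsilon>0$.

## 3 Two Node Networks

A *weight* is a random variable $W$ with values in $(0,\infty)$. We write $W_1,W_2,\dots$ for independent copies, and put
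$$S_N=W_1+\dots+W_N,\qquad \Psi(u)=-\log Ee^{-uW}.$$
The *Laplace exponent* $\Psi$ is a concave increasing bijection of $[0,\infty)$. We say that $W$ *generates* a law $\rho$ on $\Delta_r$ if $(W_1,\dots,W_r)/S_r\sim\rho$.

Fill a two-way table with independent copies of $W$ and normalize it. Distinct rows of a conditional table use disjoint sets of weights, so local independence holds in both directions. The marginal tables are normalized sums of weights. Assumption 3 thus suggests the following standard notion [16].

**Definition** A weight is *$r$-semistable* if $S_r\overset d=c_rW$ for some constant $c_r$. It is *stable* of index $\sigma\in(0,1]$ if $\Psi(u)=cu^\sigma$ for some $c>0$.

A stable weight is $r$-semistable for every $r$, and $\sigma=1$ gives a constant weight. For $c>2$, the exponent $\sum_{k\in\mathbb Z}2^{-k}(1-e^{-uc^k})$ defines a 2-semistable weight that is not stable.

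Two node networks also tie together different numbers of states.

**Lemma 2** *Suppose that, in a coherent rule, $W$ generates $\rho_r$ and $\tilde W$ generates $\rho_q$. Then $W_1/W_2\overset d=\tilde W_1/\tilde W_2$.*

**Proof:** Consider $\log(\theta_{00}\theta_{11}/\theta_{01}\theta_{10})$ in an $r\times q$ table. In either direction of the arc it is a difference of two independent log-odds. Its characteristic function is therefore both $|EW^{it}|^4$ and $|E\tilde W^{it}|^4$. Taking square roots gives the claim. ■

## 4 Multiple Node Networks: Locally Independent Parameters

Our main result is the following.

**Theorem 3** *A default rule $(\rho_r)_{r\in R}$ is coherent if and only if there is a weight $W$ that, for every $r\in R$, is $r$-semistable and generates $\rho_r$. The law of $W$ is unique up to scale. If $R$ contains $r$ and $q$ with $\log r/\log q$ irrational, then $W$ is stable.*

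Thus, when $R\supseteq\{2,3\}$, the coherent rules form a family with one parameter $\sigma$. For $\sigma<1$ the binary rows follow Lamperti's generalized arcsine law [11], with density
$$\frac{\sin\pi\sigma}{\pi}\cdot\frac{p^{\sigma-1}(1-p)^{\sigma-1}}{p^{2\sigma}+2p^\sigma(1-p)^\sigma\cos\pi\sigma+(1-p)^{2\sigma}} .$$

The proof begins by showing that coherence supplies all the regularity we need.

**Lemma 4** *The log-odds law of a coherent law has an exponential moment.*

The proof is in Appendix A.2. We next let the number of variables tend to infinity, and show that independent weights appear in the limit.

### 4.1 The Infinite Network

Fix $r$. Let $Q$ be the set of finitely supported sequences with entries in $\{0,\dots,r-1\}$, and let $Q_m$ consist of those supported on the first $m$ coordinates. Write $e_j$ for the $j$th unit sequence. Two sites of $Q$ are *neighbors* if they differ in exactly one coordinate. Let $\mathbb G$ be the group generated by the transpositions of coordinates and the permutations of the states of a single coordinate.

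A *field* is a function $\ell:Q\to\mathbb R$, taken modulo additive constants. It plays the role of $\log\theta$.

**Theorem 5** *Let $\ell$ be a random field with a $\mathbb G$-invariant law. Suppose that, for each $k$, the increments*
$$D_k(x)=\ell(x)-\ell(x+e_k),\qquad x\in Q,\ x_k=0,$$
*are independent, and that their common law $\gamma$ has an exponential moment. Then there are random variables $Y_x$ with $Y_x-Y_y=\ell(x)-\ell(y)$, and a sigma-field $\mathcal I$, with the following properties.*

1. *Given $\mathcal I$, the $Y_x$ are mutually independent, and sites with a common neighbor have the same law.*
2. *Let $F$ be a random vector that is a function of the restriction of $\ell$ to $Q_m$. If the values of this function on the parallel copies of $Q_m$ are independent, then $F$ is independent of $\mathcal I$.*

The proof is in Appendix A.3. The hypothesis imposes no independence between increments in different directions.

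In Section 5 we shall need to rescale $\log\theta$, so we state the consequence of Theorem 5 with a scale parameter. For $0<s<\infty$ let
$$M_s(y_1,\dots,y_N)=\frac1s\log\Big(\frac1N\sum_i e^{sy_i}\Big).$$
Let $M_0$ be the arithmetic mean and $M_\infty$ the maximum. Then $M_s(y)$ is jointly continuous on $[0,\infty]\times\mathbb R^N$, and it can be computed in stages over blocks of equal size. Write $[y]$ for a vector modulo additive constants.

**Lemma 6** *Let $(\rho^{(k)})$ be a coherent sequence on $\Delta_r$, and let $p^{(k)}\sim\rho^{(k)}$. Let $k_n\to\infty$, and let $s_n>0$ with $s_n\to s\in[0,\infty]$. Suppose that*
$$s_n^{-1}\log\big(p_0^{(k_n+1)}/p_1^{(k_n+1)}\big)$$
*converges in distribution to a law $\gamma$ with an exponential moment. Then there is a real variable $V$ with an exponential moment such that, along a subsequence and for every $j\ge0$,*
$$\big[s_n^{-1}\log p^{(k_n-j)}\big]\Rightarrow\big[V^{[j]}_1,\dots,V^{[j]}_r\big].\tag{1}$$
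*Here the $V^{[j]}_a$ are independent copies of $V^{[j]}=M_s(V_1,\dots,V_{r^j})$, and the $V_i$ are independent copies of $V$. If $\gamma$ is nondegenerate, so is $V$.*

**Proof:** Take a prior on $k_n+2$ variables that realizes the sequence. Average it over permutations of the variables and of their states. The average still realizes the sequence, because the requirements fix the law of each conditional table and are invariant under these permutations.

Put $\ell_n=s_n^{-1}\log\theta$ on $Q_{k_n+2}$, and extend it to $Q$ by ignoring the later coordinates. The increments are tight, so a subsequence converges in law to a field $\ell$. This field satisfies the hypotheses of Theorem 5. Define
$$F_j=\Big[\,M_s\big(\ell(x+ae_{j+2}):x\in Q_{j+1}\big)\Big]_{a=0,\dots,r-1}.$$
With $\ell_n$ and $s_n$ in place of $\ell$ and $s$, this is the rescaled logarithm of a row of $X_{j+2}$ given $X_{j+3},\dots,X_{k_n+2}$. Hence the left side of (1) converges in law to $F_j$. The parallel copies of $F_j$ are limits of the other rows of the same table, so they are independent. By part 2 of Theorem 5, each $F_j$ is independent of $\mathcal I$. So is the increment along each edge.

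Fix a value of the conditional law given $\mathcal I$ for which part 1 holds and these countably many variables have their unconditional laws. If $r\ge3$, all $Y_x$ have the same law. If $r=2$, the law depends only on the parity of $x$. In both cases the values of $M_s$ on the lines parallel to $Q_1$ are independent and identically distributed. Let $V$ be one of them. Then $F_j$ has the law on the right side of (1).

The $Y_x$ have exponential moments because they are independent and their differences do. Hence so does $V$.

Finally, suppose $V$ is constant. If $s<\infty$, strict monotonicity of $M_s$ makes the $Y_x$ on the line constant. If $s=\infty$, one of them equals that constant and the others lie below it. In either case $\gamma$, being symmetric, is degenerate. ■

### 4.2 The Form of the Weights

**Lemma 7** *Let $\rho$ be a law on $\Delta_r$ whose log-odds law has an exponential moment. Suppose there is a weight such that $S_{r^j}$ generates $\rho$ for every $j\ge0$. Then $\rho$ is generated by an $r$-semistable weight.*

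**Proof:** For any such weight, $\log W$ is integrable, since $\log W_1-\log W_2$ is. Let $\mathcal C$ be the nonempty set of laws of such weights with $E\log W=0$. Jensen's inequality gives
$$Ee^{\varepsilon|\log W|}\le Ee^{\varepsilon|\log W_1-\log W_2|}.$$
The right side depends only on $\rho$, and is finite for some $\varepsilon>0$. Thus $\log W$ is uniformly integrable over $\mathcal C$, and $\mathcal C$ is weakly compact.

Let $\Phi:\mathcal C\to\mathcal C$ send the law of $W$ to that of $S_r/\exp(E\log S_r)$. This map is continuous. Birkhoff's recurrence theorem [7] states that a continuous self-map of a compact metric space has a recurrent point. So $\Phi^{k_n}\lambda\to\lambda$ for some $\lambda\in\mathcal C$ and some $k_n\to\infty$. For $W\sim\lambda$, this gives constants $b_n$ such that
$$r^{k_n}\Psi(u/b_n)\to\Psi(u)\qquad(u>0).$$

For each $k$, the compact set $\Phi^k(\mathcal C)$ contains $\lambda$. Hence $W$ is distributed as a sum of $r^k$ independent weights with finite moments of order $-\varepsilon$. The arithmetic–geometric mean inequality gives $EW^{-\varepsilon r^k}<\infty$, so all negative moments of $W$ are finite.

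The weights $W$ and $\tilde W=S_r$ have exponents $\Psi$ and $r\Psi$, and both generate $\rho$. Lemma 11 of Appendix A.1 now gives $S_r\overset d=cW$. ■

**Proof of Theorem 3:** Given $W$ as in the statement, take independent copies $W_x$ and set
$$\theta_x=W_x\Big/\sum_yW_y.\tag{2}$$
Summing out a variable with $r$ states produces independent copies of $c_rW$. So every marginal table again has the form (2), and Assumptions 1–3 follow.

Conversely, let the rule be coherent and let $r\in R$. By Lemma 4 we may apply Lemma 6 with $\rho^{(k)}=\rho_r$ and $s_n=1$. The weight $e^V$ then satisfies the hypothesis of Lemma 7. Hence $\rho_r$ is generated by an $r$-semistable weight. By Lemma 2 and Lemma 12(b), these weights are unique and agree for different $r$, up to scale.

Lemma 12(a) gives $\Psi(u)=u^\sigma h(\log u)$, where $h$ is continuous and has period $(\log r)/\sigma$ for every $r\in R$. Two incommensurable periods force $h$ to be constant. ■

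When variables with arbitrarily many states are allowed, the rule determines the entire joint prior.

**Theorem 8** *Consider a coherent rule with weight $W$. Suppose that, for infinitely many $m\in R$, a given prior for $X_1,\dots,X_n$ extends to a prior satisfying Assumptions 1–3 on these variables and one further variable $Z$ with $m$ states. Then the given prior is (2).*

**Proof:** Put $L_x=-m^{-1}\sum_z\log\theta_{z|x}$. These variables are independent, and each is distributed as $\log S_m-m^{-1}\sum_{z\le m}\log W_z$. Therefore, as $m\to\infty$,
$$L_x-\log c_m+E\log W\Rightarrow\log W.$$
If $x$ and $x'$ differ in one coordinate, then
$$(\log\theta_x-L_x)-(\log\theta_{x'}-L_{x'})=\frac1m\sum_z\log\frac{\theta_{x,z}}{\theta_{x',z}} .$$
The summands are independent, with a centered log-odds law that does not depend on $m$. So the right side tends to zero in probability. Hence $[(\log\theta_x)_x]\overset d=[(\log W_x)_x]$. ■

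## 5 Dirichlet Priors: Jeffreys or BDeu

Write $\mathrm{Dir}_r(\alpha)$ for the Dirichlet law on $\Delta_r$ with all hyperparameters equal to $\alpha>0$.

**Theorem 9** *The law $\mathrm{Dir}_r(\alpha)$ is coherent if and only if $r=2$ and $\alpha=1/2$.*

Sufficiency is a form of Lévy's arcsine law. If $Z$ is standard normal, then $W=Z^{-2}$ is stable of index $1/2$, and
$$\frac{W_1}{W_1+W_2}=\frac{Z_2^2}{Z_1^2+Z_2^2}\sim\mathrm{Beta}(\tfrac12,\tfrac12).$$
For $N=2^n$ cells, the prior (2) has the density (see [4])
$$p(\theta)=\frac{\Gamma(N/2)}{\pi^{N/2}}\Big(\prod_x\theta_x^{-3/2}\Big)\Big(\sum_x\theta_x^{-1}\Big)^{-N/2}.\tag{3}$$
Under (3), every table of every DAG has independent Jeffreys rows. Necessity is proved in Appendix A.4.

BDeu achieves coherence differently, by using $\alpha_k=\alpha_0r^{-k}$ for a node with $k$ parents. Asymptotically there is no third possibility.

**Theorem 10** *If the sequence $\mathrm{Dir}_r(\alpha_k)$, $k\ge0$, is coherent, then either*
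$$\frac{\alpha_{k+1}}{\alpha_k}\to\frac1r,\qquad\text{or}\qquad r=2\ \text{ and }\ \alpha_k\to\frac12 .$$

The proof is in Appendix A.5.

## 6 Discussion

For default rules, local independence alone is as restrictive as the classical pair of assumptions, but it selects stable and semistable weights in place of gamma weights. Theorem 10 also locates the source of the vanishing hyperparameters of BDeu. For three or more states, they are already forced by symmetric Dirichlet rows, local independence and likelihood equivalence.

The priors (2) extend to incomplete DAGs: draw $\theta$ and keep the tables that the DAG uses. Reversing a covered arc does not change the product of these tables, so by [5] equivalent DAGs receive the same prior on distributions. The price is that the marginal likelihood need no longer factorize over the nodes. In particular, Theorem 9 does not say that the usual product-form Jeffreys score is score equivalent.

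Several questions remain open. Our proof gives no explicit number of variables at which an incoherent rule such as K2 first fails. When $R$ is finite we determine the row laws, but we do not know whether extendibility to arbitrarily many variables forces the joint prior (2). We have also not classified locally independent priors whose row laws vary with the variable or with the parent configuration.

## A Proofs and Derivations

### A.1 Lemmas on Ratios of Weights

**Lemma 11** *Let $W$ and $\tilde W$ be weights with exponents $\Psi$ and $\tilde\Psi$, with all negative moments finite, and with $W_1/W_2\overset d=\tilde W_1/\tilde W_2$. Suppose there are $b_n>0$ and $N_n\to\infty$ such that, for all $u>0$,*
$$N_n\Psi(u/b_n)\to\Psi(u),\qquad N_n\tilde\Psi(u/b_n)\to\tilde\Psi(u).$$
*Then $\tilde W\overset d=cW$ for some $c>0$.*

**Proof:** Put $A_x=\Psi(x/W)$ and $\tilde A_x=\tilde\Psi(x/\tilde W)$. For all $x>0$,
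$$Ee^{-A_x}=Ee^{-xW_1/W_2}=Ee^{-\tilde A_x}.\tag{4}$$
We show by induction on $d$ that $EA_x^d=E\tilde A_x^d$ for all $x$. If this holds for all orders below $d$, then (4) and Taylor's formula give
$$|EA_x^d-E\tilde A_x^d|\le EA_x^{d+1}+E\tilde A_x^{d+1}.$$
Replace $x$ by $x/b_n$ and multiply by $N_n^d$. We have $N_nA_{x/b_n}\to A_x$ pointwise, and concavity gives
$$N_nA_{x/b_n}\le N_n\Psi(x/b_n)\max(1,1/W).$$
The same holds for $\tilde A$. By dominated convergence, the left side of the rescaled inequality tends to $|EA_x^d-E\tilde A_x^d|$, while the right side is $O(1/N_n)$. This completes the induction.

With $u=\Psi^{-1}(y)$ we have
$$P(A_x>y)=P(uW<x)\le e^xEe^{-uW}=e^{x-y}.$$
So $A_x$ is determined by its moments, and $A_x\overset d=\tilde A_x$. Let $\mu$ and $\tilde\mu$ be the smallest medians of $1/W$ and $1/\tilde W$. Comparing the smallest medians of $A_x$ and $\tilde A_x$ gives $\Psi(\mu x)=\tilde\Psi(\tilde\mu x)$ for all $x$. That is, $\mu W\overset d=\tilde\mu\tilde W$. ■

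We write $f\asymp g$ when $f/g$ is bounded above and below by positive constants.

**Lemma 12** *(a) If $W$ is $r$-semistable, then $\Psi(u)=u^\sigma h(\log u)$, where $0<\sigma\le1$ and $h$ is positive and continuous with period $(\log r)/\sigma$. If $\sigma=1$, then $W$ is constant. All negative moments of $W$ are finite, and*
$$\Lambda(x):=1-Ee^{-xW_1/W_2}\asymp x^\sigma\qquad(x\to0).$$
*(b) If $W$ is $r$-semistable, $\tilde W$ is $q$-semistable, and $W_1/W_2\overset d=\tilde W_1/\tilde W_2$, then $\tilde W\overset d=cW$ for some $c>0$.*

**Proof:** (a) The identity $\Psi(c_ru)=r\Psi(u)$ gives $c_r>1$, and it gives the stated form with $\sigma=\log r/\log c_r$. Since $\Psi(u)/u$ is nonincreasing, $\sigma\le1$, and $\sigma=1$ makes $h$ constant. Since $\Psi(u)\asymp u^\sigma$, the integrals
$$EW^{-d}=\Gamma(d)^{-1}\int_0^\infty u^{d-1}e^{-\Psi(u)}\,du$$
converge. The estimate for $\Lambda$ follows from $\Lambda(x)=E(1-e^{-\Psi(x/W)})$.

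(b) The estimate for $\Lambda$ shows that the two weights have the same index $\sigma$. By Dirichlet's approximation theorem, choose $b_n\to\infty$ such that $\log b_n$ is within $o(1)$ of a multiple of each of the two periods. Apply Lemma 11 with $N_n=b_n^\sigma$. ■

### A.2 The Proof of Lemma 4

Let $p\sim\rho$. Choose $\delta>0$ so small that
$$\sum_{n\ge1}(n+1)4^n\delta^{n/16}\le\tfrac14 .$$
Call a row *bad* if it has an entry below $e^{-K}$, where $K$ is chosen so that this has probability at most $\delta$. Choose $B$ with $P(p_0<e^{-B/3})\le1/96$.

Fix $N\ge2$ and a prior on $2N+1$ variables that realizes $\rho$. We use only the states 0 and 1. For $x\in\{0,1\}^n$, let $\ell_n(x)$ be the logarithm of the marginal probability of $(X_1,\dots,X_n)=x$. Let $x^j$ denote $x$ with its $j$th bit flipped.

Take $n\le2N$, $x\in\{0,1\}^n$ and $k\le n+1$. In the table of $X_k$ with parents $\{1,\dots,n\}\setminus\{k\}$, consider the rows at the configurations $x^j$, for $j\le n$ and $j\ne k$. These rows are distinct, hence independent. More than $n/16$ of them are bad with probability at most $2^n\delta^{n/16}$. By a union bound, with probability at least $3/4$ this happens for no triple $(n,x,k)$.

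Each of the eight values of $e^{\ell_3}$ is a product of three variables distributed as $p_0$. So $\ell_3\ge-B$ everywhere with probability at least $3/4$. We work on the intersection of these two events, which has probability at least $1/2$.

*Claim.* For $3\le n\le2N$ and every $x\in\{0,1\}^n$, at least $3n/4$ indices $j\le n$ satisfy $\ell_n(x^j)\ge-B-3Kn$.

The claim holds for $n=3$. Assume it for $n<2N$, and let $y\in\{0,1\}^{n+1}$ extend $x$. Discard the indices $j$ for which the row of $X_{n+1}$ at $x^j$ is bad. At least $3n/4-n/16\ge(n+1)/2$ indices remain with
$$\ell_{n+1}(y^j)\ge-B-3Kn-K.\tag{5}$$

Call an ordered pair $(j,k)$ of distinct indices in $\{1,\dots,n+1\}$ bad if the row of $X_k$ at $y^j$ is bad. There are at most $(n+1)^2/16$ bad pairs. So some $j$ satisfying (5) has at most $(n+1)/4$ partners $k$ for which $(j,k)$ or $(k,j)$ is bad. For every other $k\ne j$,
$$\ell_{n+1}(y^k)\ge\ell_{n+1}\big((y^j)^k\big)-K\ge\ell_{n+1}(y^j)-2K.$$
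These indices, together with $j$, prove the claim for $n+1$.

Now take any $x\in\{0,1\}^N$ and extend it to $y\in\{0,1\}^{2N}$. The claim supplies an index $j>N$ with $\ell_{2N}(y^j)\ge-B-6KN$. Since $y^j$ still extends $x$, we get $\ell_N(x)\ge-B-6KN$.

A conditional probability is at least the corresponding joint probability. So, with probability at least $1/2$, all $2^{N-1}$ rows of $X_N$ at binary configurations of $X_1,\dots,X_{N-1}$ have first entry at least $e^{-B-6KN}$. These rows are independent, and therefore
$$P(-\log p_0>B+6KN)\le2^{1-N}\log2 .$$
The constants $B$ and $K$ do not depend on $N$. Hence $\log p_0$ has an exponential moment, and so does $\log(p_0/p_1)$. ■

### A.3 The Proof of Theorem 5

The group $\mathbb G$ acts on random variables by $(gf)(\ell)=f(\ell\circ g)$. Let $U_j$ be the action of exchanging the states 0 and 1 in coordinate $j$. The $U_j$ are commuting self-adjoint unitary involutions of $L^2$. Invariance shows that $\gamma$ is symmetric.

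**Step 1: An averaging operator.** Let $\mathcal E_m$ be the sigma-field of events that are invariant, up to null sets, under finite permutations of the coordinates beyond $m$. Put $H_m=L^2(\mathcal E_m)$.

For $f\in H_{m+1}$, let $f^{(j)}$ be its image under the transposition of the coordinates $m+1$ and $j$. Then
$$\frac1n\sum_{j=m+1}^{m+n}f^{(j)}\to E[f\mid\mathcal E_m]\quad\text{in }L^2.\tag{6}$$
Indeed, the left side is the projection of $f$ onto the functions invariant under permutations of $m+1,\dots,m+n$, and these subspaces decrease to $H_m$.

For $f\in H_m$ we may therefore define
$$Tf=\lim_n\frac1n\sum_{j=m+1}^{m+n}U_jf=E[U_kf\mid\mathcal E_m]\qquad(k>m).$$
The first expression shows that $Tf$ does not depend on the choice of $m$. The second shows that $T$ is a self-adjoint contraction of $H_m$.

Let $\mathcal I_m$ consist of the events of $\mathcal E_m$ that are invariant under $U_jU_k$ for all $j,k>m$. Put $J_m=L^2(\mathcal I_m)$. We need two facts.

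(a) If $f\in J_m$, then $U_jf=Tf$ for every $j>m$. Consequently $Tf\in J_m$, and $T(fh)=Tf\cdot Th$ whenever $h$ and $fh$ belong to $H_m$.

(b) If $f\in H_m$ and $Tf=\pm f$, then $f\in J_m$. Indeed, the projection $Tf$ of $U_jf$ has the same norm as $U_jf$, so $U_jf=Tf$ for all $j>m$.

The $\mathcal I_m$ increase with $m$. Let $\mathcal I$ be the sigma-field that they generate. Elements of $\mathbb G$ acting only on the first $m$ coordinates preserve $\mathcal I_m$, so $\mathbb G$ preserves $\mathcal I$.

**Step 2: Proof of part 2.** Let $n\ge m$ and $C\in\mathcal I_n$, and let $\phi$ be bounded and measurable. For every $j>n$,
$$E[1_C\,\phi(F)]=E[1_C\,U_jU_{j+1}\phi(F)].$$
The variables $U_jU_{j+1}F$ are the values on the distinct copies $Q_m+e_j+e_{j+1}$, so they are independent copies of $F$. Averaging over $j$ gives $E[1_C\,\phi(F)]=P(C)\,E\phi(F)$, as required.

**Step 3: The variables $Y_x$.** Let $Y_x$ be the limit, as $n\to\infty$, of the average of $\ell(x)-\ell(y)$ over the neighbors $y$ of $x$ in $Q_n$. The limit exists in $L^2$ by (6). We have $gY_x=Y_{gx}$, and $Y_x\in H_m$ for $x\in Q_m$. By Jensen's inequality, $Y_x$ has an exponential moment.

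Let $x,x'\in Q_m$ be neighbors. The increments $\ell(x+ae_j)-\ell(x'+ae_j)$, for $j>m$ and $1\le a<r$, are independent and centered. Their averages tend to zero, so $Y_x-Y_{x'}=\ell(x)-\ell(x')$. Since $Q$ is connected, this identity holds for all pairs of sites.

**Step 4: If $L=\sum_{x\in Q_m}t_xY_x$ with real $t_x$, then $Te^{iL}\in J_m$.** We first prove by induction on $d\ge1$ that $T(L^d)\in J_m$. Consider
$$\frac1{n^2}\sum_{j,k=m+1}^{m+n}U_j\big[(L-U_kL)^d\big].\tag{7}$$
For fixed $k$, the variables
$$U_j(L-U_kL)=\sum_xt_xD_k(x+e_j),\qquad j\ne k,$$
are independent, with a law that depends on neither $j$ nor $k$. The terms with $j=k$ contribute $O(1/n)$ in norm. So (7) converges in $L^2$ to a constant.

On the other hand, by (6) the average over $k$ of $(L-U_kL)^d$ converges in $L^2$ to
$$P_d=\sum_{b=0}^d(-1)^b\binom db L^{d-b}\,T(L^b).$$
Averages of the $U_j$ are contractions, so (7) converges to $TP_d$. Hence $TP_d$ is constant. The induction hypothesis and fact (a) give
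$$TP_d=\big(I+(-1)^dT\big)T(L^d)+\sum_{0<b<d}(-1)^b\binom db\,T(L^{d-b})\,T^2(L^b).$$
All factors here have finite moments of every order, and the last sum lies in $J_m$. Thus $(I+(-1)^dT)T(L^d)\in J_m$.

Let $v$ be the component of $T(L^d)$ orthogonal to $J_m$. The self-adjoint operator $T$ preserves both $J_m$ and its orthogonal complement in $H_m$, so $v+(-1)^dTv=0$. By fact (b), $v\in J_m$. Hence $v=0$, which completes the induction.

The map $z\mapsto Te^{zL}$ is holomorphic, with values in $H_m$, on a strip around the imaginary axis. Its Taylor coefficients at zero lie in the closed subspace $J_m$. By analytic continuation, so do all its values.

**Step 5: Conditional independence.** Let $G$ be a function of $(Y_x)_{x\in Q_m}$ with $|G|\le1$. Fix real numbers $t_{x,a}$, for $x\in Q_m$ and $1\le a<r$, such that
$$\kappa=\prod_{x,a}\hat\gamma(t_{x,a})\ne0.$$
Such choices are dense, because the characteristic function $\hat\gamma$ is analytic. For $j>m$ put
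$$Z_j=\exp\Big(i\sum_{x,a}t_{x,a}Y_{x+ae_j}\Big).$$
Fix $n>m$ and write $E_n=E[\,\cdot\mid\mathcal I_n]$. For $m<j\le n$ let
$$\xi_j=Z_j\cdot U_{n+1}\bar Z_j=\exp\Big(i\sum_{x,a}t_{x,a}D_{n+1}(x+ae_j)\Big).$$
By part 2, the vector $(D_{n+1}(x))_{x\in Q_n}$ is independent of $\mathcal I_n$. So, given $\mathcal I_n$, the $\xi_j$ are independent with mean $\kappa$.

Step 4 gives $T\bar Z_j\in J_n$. Conditioning first on $\mathcal E_n$, we obtain for every bounded $h\in H_n$
$$E_n[h\xi_j]=E_n[hZ_j]\cdot T\bar Z_j.\tag{8}$$
Taking $h=1$ shows that $|T\bar Z_j|\ge|\kappa|$.

Now take $h=G-E_nG$. The variables $\xi_j-\kappa$ are conditionally orthogonal, with conditional norms at most 1. Bessel's inequality and (8) give
$$\kappa^2\sum_{j=m+1}^n\big|E_n[hZ_j]\big|^2\le\sum_{j=m+1}^n\big|E_n[h(\xi_j-\kappa)]\big|^2\le1 .$$
Permutations of the coordinates $m+1,\dots,n$ fix $G$, preserve $\mathcal I_n$ and permute the $Z_j$. The terms on the left therefore have equal expectations, and
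$$E\,\big|E_n[GZ_{m+1}]-E_n[G]\,E_n[Z_{m+1}]\big|^2\le\frac1{(n-m)\kappa^2}.$$
Let $n\to\infty$. By martingale convergence,
$$E[GZ_{m+1}\mid\mathcal I]=E[G\mid\mathcal I]\,E[Z_{m+1}\mid\mathcal I].$$
Conditional characteristic functions are continuous. Hence, given $\mathcal I$, the variables on $Q_m$ are independent of those on $Q_{m+1}\setminus Q_m$.

By permuting the states of coordinate $m+1$, each of the $r$ layers $Q_m+ae_{m+1}$ is conditionally independent of the union of the others. So the layers are mutually independent given $\mathcal I$. Induction on $m$, together with invariance, shows that all the $Y_x$ are conditionally independent.

**Step 6: The conditional laws.** Fix $t\in\mathbb R$. Put $Z=e^{itY_0}$ and $\varphi_x=E[e^{itY_x}\mid\mathcal I]$, so that $g\varphi_x=\varphi_{gx}$. By Step 4, $TZ\in J_0$. For $h\in J_n$, fact (a) and self-adjointness give
$$E[hZ]=E[U_{n+1}h\cdot U_{n+1}Z]=E[Th\cdot TZ]=E[h\cdot T^2Z].$$
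Thus $\varphi_0=T^2Z\in J_0$, and so $\varphi_{e_j}=U_j\varphi_0$ does not depend on $j$.

For $a\ne0$ and $k\ne j$, exchange the states 1 and $a$ of coordinate $j$ in the identity $\varphi_{e_j}=\varphi_{e_k}$. This gives $\varphi_{ae_j}=\varphi_{e_k}$. So all neighbors of the origin have the same conditional law. Since $\mathbb G$ is transitive on $Q$, the same holds at every site. ■

### A.4 The Proof of Theorem 9

Suppose $\mathrm{Dir}_r(\alpha)$ is coherent. By Theorem 3 it is generated by a nonconstant $r$-semistable weight $W$. Lemma 12 gives $\Lambda(x)\asymp x^\sigma$ with $\sigma<1$.

The ratio $W_1/W_2$ has density $f(u)=Cu^{\alpha-1}(1+u)^{-2\alpha}$. If $\alpha\ge1$, then $\Lambda(x)=O(x\log(1/x))$, which is impossible. So $\alpha<1$. Write $f(u)=Cu^{-\alpha-1}-g(u)$. Then $g>0$ and $\int_0^\infty ug(u)\,du<\infty$. Integrating against $1-e^{-xu}$ gives
$$\Lambda(x)=C_1x^\alpha-(C_2+o(1))\,x,\qquad C_1,C_2>0.\tag{9}$$
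In particular $\sigma=\alpha$. With $A_x=\Psi(x/W)$, we also have
$$\Lambda(x)=EA_x-\tfrac12EA_x^2+O(x^{3\alpha}),\qquad EA_x^2\asymp x^{2\alpha}.$$
The function $x^{-\alpha}EA_x$ is periodic in $\log x$, and by (9) it tends to $C_1$ as $x\to0$. It is therefore identically $C_1$. Comparing the next terms gives $x^{2\alpha}\asymp x$, so $\alpha=1/2$.

Lemma 12(b) now shows that $W$ is a multiple of $1/G$, where $G\sim\mathrm{Gamma}(1/2)$. The law $\mathrm{Dir}_r(1/2)$ is also generated by $G$. If $r\ge3$, the variable $\log(p_0p_1/p_2^2)$ would then have both the law of $\zeta=\log(G_0G_1/G_2^2)$ and the law of $-\zeta$. But the third cumulant of $\zeta$ is $-6\,(\log\Gamma)'''(1/2)\ne0$. Hence $r=2$. ■

### A.5 The Proof of Theorem 10

Let $k_n\to\infty$ be arbitrary. Pass to a subsequence along which $\alpha_{k_n+1}\to\alpha_*\in[0,\infty]$, and put
$$s_n=\begin{cases}\alpha_{k_n+1}^{-1/2}&\text{if }\alpha_*=\infty,\\ 1&\text{if }0<\alpha_*<\infty,\\ \alpha_{k_n+1}^{-1}&\text{if }\alpha_*=0.\end{cases}$$
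Thus $s=\lim s_n$ is $0$, $1$ or $\infty$, respectively.

For $G_\alpha\sim\mathrm{Gamma}(\alpha)$ we have $\sqrt\alpha\log(G_\alpha/\alpha)\Rightarrow N(0,1)$ as $\alpha\to\infty$, and $-\alpha\log G_\alpha\Rightarrow\mathrm{Exp}(1)$ as $\alpha\to0$. So Lemma 6 applies, with $\gamma$ a normal, logit-beta or Laplace law. Along a further subsequence it gives (1), with every $V^{[j]}$ nonconstant.

The same gamma limits show that $\alpha_{k_n-j}/\alpha_{k_n+1}$ converges to some $\beta_j\in(0,\infty)$. Indeed, a subsequential limit of $0$ or $\infty$ would contradict tightness or nondegeneracy in (1), and distinct finite positive limits would give distinct limit laws.

**Case $s=0$.** The difference of two independent copies of $V^{[j]}$ is $N(0,2/\beta_j)$. Since $V^{[1]}$ is the mean of $r$ independent copies of $V$, we get $\beta_1=r\beta_0$.

**Cases $s=1$ and $s=\infty$.** Put $\lambda_j=\lim_ns_n\alpha_{k_n-j}\in(0,\infty)$. Let
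$$\eta_+=\sup\{t:Ee^{tV}<\infty\}=\liminf_{y\to\infty}\frac{-\log P(V>y)}{y},$$
and define $\eta_-$ in the same way for $-V$. Both lie in $(0,\infty]$.

The variable $V^{[j]}$ differs by a bounded amount from the maximum of $r^j$ copies of $V$. Its two tail exponents are therefore $\eta_+$ and $r^j\eta_-$. By (1), the difference of two independent copies of $V^{[j]}$ has tail exponent $\lambda_j$. Hence
$$\lambda_j=\min(\eta_+,\,r^j\eta_-).\tag{10}$$
If $\eta_+=\infty$, then $\lambda_1=r\lambda_0$. Suppose instead that $\eta_+<\infty$, so that $\lambda_j=\eta_+$ for all large $j$.

If $s=1$, then for large $j$ the weight $\exp V^{[j]}$ satisfies the hypothesis of Lemma 7 with $\rho=\mathrm{Dir}_r(\eta_+)$. This law is therefore coherent, and Theorem 9 gives $r=2$ and $\eta_+=1/2$. By (10), either $\lambda_1=2\lambda_0$, or $\lambda_1=1/2\ge\lambda_0$.

If $s=\infty$, we reach a contradiction. For large $j$, a vector of $r$ independent copies of $V^{[j]}$ has, modulo constants, the law of the negatives of $r$ independent exponentials with rate $\eta_+$. Computing the variance of a difference, and the expectation of the maximum minus the mean, gives
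$$\operatorname{Var}V^{[j]}=\eta_+^{-2},\qquad EV^{[j+1]}-EV^{[j]}=\tau:=\frac{1-1/r}{\eta_+}.$$
By Chebyshev's inequality, there is a constant $C$ with $P(V^{[j]}\le j\tau+C)\ge1/2$ for all large $j$. Since $V^{[j]}$ is a maximum of $r^j$ independent copies of $V$, it follows that $P(V>j\tau+C)\le r^{-j}\log2$. Hence $\eta_+\ge(\log r)/\tau$. This contradicts $\log r>1-1/r$.

**Conclusion.** The sequence $k_n$ was arbitrary. So for every $\varepsilon\in(0,1/4)$ and all sufficiently large $k$, at least one of the following holds:

(A) $|\alpha_k/\alpha_{k-1}-1/r|<\varepsilon$;

(B) $r=2$, $\ |\alpha_{k-1}-1/2|<\varepsilon$ and $\alpha_k<1/2+\varepsilon$.

This proves the theorem for $r\ge3$.

Let $r=2$. Under (A) we have $\alpha_k\le\frac34\alpha_{k-1}$. The sequence therefore eventually falls below $1/2+\varepsilon$ and stays there, so $\limsup\alpha_k\le1/2$.

If $\alpha_k$ does not converge to $1/2$, then for some $\varepsilon\in(0,1/4)$ there are arbitrarily large $k$ with $\alpha_k\le1/2-\varepsilon$. After a sufficiently large such $k$ only (A) can hold, so $\alpha_k\to0$. Then (B) eventually fails for every $\varepsilon\in(0,1/4)$, and $\alpha_k/\alpha_{k-1}\to1/2$. ■
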